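\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newenvironment{pf}{\par\noindent\textbf{Proof.}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Bearing-Only Fermat--Weber Tracking of Independently Moving Beacons: Order-Optimal Accuracy under Bounded Acceleration and Bearing Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent in $\R^d$, $d\ge2$, must keep its weighted mean distance to $n$ beacons nearly minimal. Each beacon moves on its own with speed at most $V$. The agent has acceleration at most $A$ and speed at most $S$. It measures its own velocity exactly, and the bearings of the beacons with adversarial errors of size at most $\theta$. For known bounds with $\theta\le 1/100$ and $S\ge100V$, we construct a control law whose cost, after a finite time, exceeds the current optimum $f^*$ by at most
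\[
C\Big(\frac{V^2}{A}+\Big(\theta^2+\frac{V^2}{S^2}\Big)f^*\Big).
\]
The constant $C$ is absolute, though very large. We prove that no deterministic controller improves on this bound in the worst case by more than a constant factor. The beacons may become collinear or coincide, and the Fermat--Weber point may move arbitrarily fast. With exact bearings and no speed limit, a group of any size can thus be followed with the same order of excess cost as one beacon. We also show that this fails once a negative weight is allowed.
\end{abstract}

\section{Introduction}

The Fermat--Weber location problem (FWLP) asks for a point with the least weighted sum of distances to given beacons. When the positions are known, it is usually solved by Weiszfeld's iteration \cite{Plastria,Beck}. In its guidance version, a vehicle carrying a camera must reach this point, for instance to supervise a team of ground robots. The camera gives directions but no ranges.

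Trinh, Lee and Ahn \cite{Trinh} solved this version for a single integrator and stationary beacons, using the fact that the weighted sum of the bearings is the negative gradient of the cost. Le-Phan, Nguyen, Ahn and Trinh \cite{LePhan}, whose paper is our starting point, treated double integrators and moving beacons. Their beacons are noncollinear and share one velocity, so the configuration only translates. They also proved ultimate boundedness under bearing errors, for a single integrator and stationary beacons. Later work treats Euler--Lagrange agents \cite{CheahEL}, and unicycles with beacons of common constant velocity \cite{CheahUni}. Nonlinear dynamics, measurement noise and negative weights are among the directions proposed in \cite{LePhan,CheahUni}.

Robots under supervision rarely share one velocity, and independent motion changes the problem. Near a collinear configuration, slow beacons can drive the Fermat--Weber point arbitrarily fast, so no physical vehicle can always remain at that point. This is well known in mobile facility location \cite{Besp,Durocher}, where one therefore approximates the optimal \emph{cost}. For example, the planar projection median achieves a factor $4/\pi$ at $4/\pi$ times the clients' speed \cite{DK}, and the trade-off between speed and accuracy for the $1$-center is quantified in \cite{Bereg}. Those results use exact positions and put no bound on acceleration. Bearing-only and imprecise sensing have been studied for the pursuit of a single target \cite{Karnad,VanderHook,Klein}. This leaves the question of how well a vehicle with limited thrust and an imperfect camera can solve the FWLP when the beacons move freely.

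We answer this question up to an absolute constant. Let the weights be positive with sum one, let $\theta\le1/100$ and $S\ge100V$, and let the optimal cost never exceed $L$. Theorem~\ref{thm:minimax} shows that the least ultimate excess cost that a deterministic controller of a double integrator can guarantee is of order
\begin{equation}\label{eq:law}
\frac{V^2}{A}+\Big(\theta^2+\frac{V^2}{S^2}\Big)L .
\end{equation}
The number of beacons, their weights, the dimension and the conditioning of the configuration do not appear. The acceleration term does not even depend on the size of the configuration, and the bearing error enters only through its square. To our knowledge, no bound on the acceleration term with this uniformity was known, even with exact positions. The upper bound, Theorem~\ref{thm:upper}, applies to every agent that can execute straight rest-to-rest moves fast enough. Our constant is far too large for tuning a real vehicle, so \eqref{eq:law} should be read as a scaling law.

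Two observations drive the proof. First, suppose that a segment of length $D$ consists of nearly optimal points. Displacing the beacons by $\rho$ then changes the square root of the excess cost at its midpoint by only about $\rho/\sqrt D$. While the agent travels a distance $D$, the beacons move by $\rho\approx V\sqrt{D/A}$, and $D$ cancels. Second, a model that underestimates the ranges overestimates the cost of every move. The agent can therefore collect parallax inside a region that it knows to be cheap, and the parallax enlarges that region.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:upper} gives the control law and its analysis. Section~\ref{sec:lower} proves the lower bounds and treats negative weights, and Section~\ref{sec:conclusion} concludes.

\section{Notations and Problem Statement}\label{sec:problem}

\subsection{Notations}

We work in $\R^d$, $d\ge2$, with Euclidean norm $\|\cdot\|$ and standard basis $e_1,\dots,e_d$. For $a\ne0$, $P_a$ is the orthogonal projection onto $a^\perp$. We use the elementary inequality
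\begin{equation}\label{eq:unit}
\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|y\|}.
\end{equation}
Except in Section~\ref{sec:negative}, the weights $\omega_1,\dots,\omega_n$ are positive with sum one, and $n\ge1$. For a configuration $q=(q_1,\dots,q_n)$, put
\[
f(x;q)=\sum_i\omega_i\|q_i-x\|,\qquad G(x;q)=f(x;q)-\min_y f(y;q).
\]

\subsection{Problem Statement}

The beacon trajectories $p_i(t)$ are arbitrary subject to
\begin{equation}\label{eq:beacons}
\|p_i(t)-p_i(t')\|\le V|t-t'|,
\end{equation}
where $V>0$. The agent is at $p(t)$. Let $f_t$ be the cost function of the configuration at time $t$, and let $f_t^*$ be its minimum. The quantity to be kept small is the \emph{excess cost}
\[
G(t)=f_t(p(t))-f_t^* .
\]

The bearing $g_i$ is the unit vector with $p_i-p=\|p_i-p\|g_i$. When $p=p_i$ it may be any unit vector, so collisions need not be excluded. The sensor returns labelled unit vectors $h_i$, in a frame of fixed orientation, with
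\begin{equation}\label{eq:sensor}
\|h_i(t)-g_i(t)\|\le\theta .
\end{equation}
The errors are otherwise arbitrary. The agent knows the weights, $V$, $\theta$ and its own limits.

Our main agent model is the double integrator
\begin{equation}\label{eq:double}
\dot p=v,\qquad \dot v=u,\qquad \|u\|\le A,\qquad\|v\|\le S,
\end{equation}
with $0<A<\infty$ and $0<S\le\infty$. As in \cite{LePhan}, it measures its own velocity. The upper bound uses only the following property.

\begin{assumption}\label{as:move}
The agent can come to rest in finite time. Moreover, there are known numbers $E>0$ and $\gamma\ge\theta$ such that, for every $D\ge E$, it can execute any prescribed displacement of length at most $D$, along a straight segment and from rest to rest, within the time
\[
\tau(D)=\big(\sqrt{ED}+\gamma D\big)/V .
\]
\end{assumption}

For \eqref{eq:double}, a move of length $\ell\le S^2/A$ takes time $2\sqrt{\ell/A}$, and a longer one takes $\ell/S+S/A$. Both are at most $2\sqrt{\ell/A}+\ell/S$. Hence Assumption~\ref{as:move} holds with
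\begin{equation}\label{eq:Egamma}
E=4V^2/A,\qquad\gamma=\max\{\theta,V/S\}.
\end{equation}

We need the classical optimality condition, in a form that covers all configurations.

\begin{lemma}[see \cite{Plastria,Beck}]\label{lem:dual}
For every configuration $q$ there are vectors $g_i^*$ with $\|g_i^*\|\le1$, $\sum_i\omega_ig_i^*=0$ and $\sum_i\omega_i g_i^{*\top}q_i=\min_y f(y;q)$.
\end{lemma}

The lemma says that zero is a subgradient at a minimizer $p^*$; if $q_i\ne p^*$, then $g_i^*$ is the bearing of $q_i$ from $p^*$. In particular, $G$ equals the Lyapunov function $\sum_i\omega_i(p_i-p)^\top(g_i-g_i^*)$ used in \cite{LePhan}.

\section{Agents with Rest-to-Rest Maneuvers}\label{sec:upper}

Assumption~\ref{as:move} is in force throughout this section. Until Theorem~\ref{thm:upper} we also assume $\gamma\le10^{-7}$. This is the main case, since larger $\gamma$ calls only for a constant-factor approximation. Put $\Lambda=4\cdot10^8$.

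\subsection{The Probing Control Law}

The agent comes to rest and then repeats the cycle below. In each cycle, time and position are counted from the start of that cycle.

At time $0$ the agent records $\hat g_i=h_i(0)$. For trial ranges $r=(r_1,\dots,r_n)$, the predicted change of cost under a displacement $z$ is
\[
F(z;r)=\sum_i\omega_i\big(\|r_i\hat g_i-z\|-r_i\big).
\]
Ranges are estimated in the set-membership manner \cite{Schweppe}. A number $\varrho\ge0$ \emph{passes the test} given by a measurement $h_i$, taken at position $x$ and time $t$, if
\begin{equation}\label{eq:test}
\big\|\,\varrho\hat g_i-x-\|\varrho\hat g_i-x\|\,h_i\,\big\|\le3\gamma\varrho+\gamma\|x\|+2Vt .
\end{equation}

Set $r^0=0$, $\eps_0=D_0=\Lambda E$ and $D_j=2^jD_0$. Round $j=0,1,\dots$ has four steps.

\begin{enumerate}
\item Put $F_j=F(\cdot\,;r^j)$ and $\hat K_j=\{z:\|z\|\le D_j,\ F_j(z)\le\eps_j\}$. Choose $a_j\in\hat K_j$ of largest norm. The round is \emph{final} if $\|a_j\|<D_j/2$.
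\item In a final round, let $c_j$ minimize $F_j$ over $\hat K_j$. Otherwise let $c_j$ maximize $\|P_{a_j}z\|$ over $\hat K_j$.
\item Move straight to $a_j/3$ and then to $(a_j+c_j)/3$. Spend exactly $\tau(D_j)$ on each move, waiting if necessary, and measure the bearings at the end of each move.
\item If the round is final, end the cycle. Otherwise let $r_i^{j+1}$ be the least $\varrho\ge0$ that passes all tests of this cycle for beacon $i$, and set
\begin{equation}\label{eq:level}
\eps_{j+1}=\min\Big\{2\eps_j,\ \Lambda\Big(E+\gamma^2D_{j+1}+\gamma^2\sum_i\omega_ir_i^{j+1}\Big)\Big\}.
\end{equation}
\end{enumerate}

The set $\hat K_j$ is compact and convex and contains $0$, so $a_j$ and $c_j$ exist. Ties are broken by any fixed rule, and computation is taken to be instantaneous.

\subsection{Geometric Estimates}

The first lemma shows that a long, nearly level chord of the cost protects its midpoint against beacon motion. The proof combines Lemma~\ref{lem:dual} with the quadratic majorant behind Weiszfeld's method \cite{Beck}.

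\begin{lemma}\label{lem:chord}
Let $\|q_i'-q_i\|\le\gamma\|q_i-x\|+\rho$ for all $i$, where $\rho\ge0$. Let $y\ne0$, $\lambda\in(0,1]$ and
$\Delta=\frac12\big(f(x+y;q)+f(x-y;q)\big)-f(x;q)$. Then
\[
\sqrt{G(x;q')}\le\sqrt{G(x;q)+\lambda\Delta}+\gamma\sqrt{f(x;q)}+\frac{\rho}{\sqrt{\lambda\|y\|}} .
\]
\end{lemma}

\begin{pf}
Translate so that $x=0$. Put $\ell_i=\|q_i\|$, $m_i=\frac12(\|q_i-y\|+\|q_i+y\|)$ and $N_i=\ell_i+\lambda(m_i-\ell_i)$. Since $m_i\ge\max\{\ell_i,\|y\|\}$,
\[
N_i\ge\max\{\ell_i,\lambda\|y\|\},\qquad\sum_i\omega_i(N_i-\ell_i)=\lambda\Delta .
\]
Take the $g_i^*$ of Lemma~\ref{lem:dual} for $q$. For a configuration $w$, define
\[
Q(w)=\sum_i\omega_i\Big(\frac{\|w_i\|^2+N_i^2}{2N_i}-g_i^{*\top}w_i\Big)
=\sum_i\omega_i\frac{\|w_i-N_ig_i^*\|^2+N_i^2(1-\|g_i^*\|^2)}{2N_i}.
\]
For every $z$ we have $f(z;q')\ge\sum_i\omega_ig_i^{*\top}(q_i'-z)=\sum_i\omega_ig_i^{*\top}q_i'$. Also $\|q_i'\|\le(\|q_i'\|^2+N_i^2)/(2N_i)$. Hence $G(0;q')\le Q(q')$. On the other hand,
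\[
Q(q)=G(0;q)+\sum_i\omega_i\frac{(N_i-\ell_i)^2}{2N_i}\le G(0;q)+\lambda\Delta .
\]
By its second expression, $\sqrt Q$ is the Euclidean norm of an affine function of $w$. The triangle inequality gives
\[
\sqrt{Q(q')}-\sqrt{Q(q)}\le\Big(\sum_i\omega_i\frac{(\gamma\ell_i+\rho)^2}{2N_i}\Big)^{1/2}
\le\gamma\Big(\sum_i\omega_i\ell_i\Big)^{1/2}+\frac{\rho}{\sqrt{\lambda\|y\|}},
\]
which proves the claim.
\end{pf}

Next we compare predictions made with different ranges.

\begin{lemma}\label{lem:range}
Let $g$ be a unit vector, and put $\phi_r(z)=\|rg-z\|-r$ for $r\ge0$. Then $\phi_r(z)$ is nonincreasing in $r$. For $r',\delta\ge0$:
\begin{itemize}
\item[(a)] if $r'\le2r+\delta$, then $\phi_r(z/2)\le\frac12\phi_{r'}(z)+\delta$;
\item[(b)] if $r>0$ and $\|z\|\le r$, then $\phi_r(z/2)\le\frac12\phi_{r'}(z)+\|P_gz\|^2/(4r)$.
\end{itemize}
\end{lemma}

\begin{pf}
By the triangle inequality, $\phi_r(z)$ is nonincreasing and $2$-Lipschitz in $r$. Thus $\phi_r(z/2)=\frac12\phi_{2r}(z)\le\frac12\phi_{2r+\delta}(z)+\delta$, which gives (a). In (b), the number $\beta=r-g^\top z/2$ is at least $r/2$, so
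\[
\|rg-z/2\|=\sqrt{\beta^2+\|P_gz\|^2/4}\le\beta+\|P_gz\|^2/(4r).
\]
It remains to use $-g^\top z\le\phi_{r'}(z)$.
\end{pf}

Two very different ranges can both pass a test only if the baseline is short.

\begin{lemma}\label{lem:parallax}
Let $g,h$ be unit vectors, $D>0$, $\|x\|\le D$ and $\sigma\ge0$. Suppose that
$\big\|\varrho g-x-\|\varrho g-x\|h\big\|\le3\gamma\varrho+\sigma$
holds for both $\varrho=r\ge0$ and $\varrho=r'\ge\max\{2r,D/4\}$. Then
\[
\|P_gx\|\le36\gamma r+6\gamma D+19\sigma .
\]
\end{lemma}

\begin{pf}
Write $y=rg-x=\|y\|h+\xi$ and $y'=r'g-x=\|y'\|h+\xi'$. Their exterior product satisfies
\[
(r'-r)\,g\wedge x=y\wedge y'=\|y\|\,h\wedge\xi'+\xi\wedge y' .
\]
Here $\|g\wedge x\|=\|P_gx\|$, $\|y\|\le r+D\le4.5r'$ and $\|y'\|\le5r'$. Therefore
\[
\tfrac12r'\|P_gx\|\le(r+D)(3\gamma r'+\sigma)+5r'(3\gamma r+\sigma)\le r'(18\gamma r+3\gamma D+9.5\sigma).
\]
Divide by $r'/2$.
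\end{pf}

Finally, the two stops of a round give a nearly maximal baseline for all beacons at once, in any dimension. A related fact, that a smoothed Fermat--Weber cost has essentially one ill-conditioned direction, is exploited in \cite{Cohen}.

\begin{lemma}\label{lem:baseline}
Let $0<\eps\le D$ and $K=\{z:\|z\|\le D,\ f(z;q)-f(0;q)\le\eps\}$. Let $a\in K$ have largest norm, and suppose $\|a\|\ge D/2$. Let $c$ maximize $\|P_az\|$ over $K$. For a unit vector $g$, put $m=\frac13\max\{\|P_ga\|,\|P_g(a+c)\|\}$. Then
\[
m\ge\sqrt{\eps D}/20,\qquad\max_{z\in K}\|P_gz\|\le13m .
\]
\end{lemma}

\begin{pf}
Choose $y\perp a$ with $\|y\|=\sqrt{\eps D}/2$. The number $M_i=\frac12(\|q_i\|+\|q_i-a\|)$ is at least $\max\{\|q_i-a/2\|,D/4\}$. By the parallelogram law, the mean of the two distances $\|q_i-a/2\pm y\|$ is at most
\[
\sqrt{M_i^2+\|y\|^2}\le M_i+2\|y\|^2/D=M_i+\eps/2 .
\]
Since $\sum_i\omega_iM_i\le f(0;q)+\eps/2$ and $\|a/2\pm y\|\le D$, one of the points $a/2\pm y$ belongs to $K$. Hence $H:=\|P_ac\|\ge\sqrt{\eps D}/2$.

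Write $c=\alpha a+c'$ with $c'\perp a$. Then $|\alpha|\le1$, and $c'=(a+c)-(1+\alpha)a$ gives $\|P_gc'\|\le9m$. Because $a/\|a\|$ and $c'/H$ are orthonormal,
\[
\|P_ga\|^2/\|a\|^2+\|P_gc'\|^2/H^2\ge1 .
\]
As $H\le\|a\|$, we get $H^2\le9m^2+81m^2$. Thus $H\le10m$, which proves the first claim. Every $z\in K$ has the form $\alpha'a+z'$ with $|\alpha'|\le1$ and $\|z'\|\le H$. So $\|P_gz\|\le3m+H\le13m$.
\end{pf}

\subsection{Stability Analysis}

Fix one cycle. Let $d_i=\|p_i(0)\|$ be the true initial ranges, and let $\bar f=\sum_i\omega_id_i=f_0^*+G(0)$. We compare everything with the \emph{frozen configuration} $q_i=d_i\hat g_i$. By \eqref{eq:beacons} and \eqref{eq:sensor},
\begin{equation}\label{eq:frozen}
\|p_i(t)-q_i\|\le\gamma d_i+Vt .
\end{equation}
Define
\begin{gather*}
\Phi(z)=f(z;q)-\bar f,\qquad \hat G=G(0;q)=-\min\Phi,\\
K_j=\{z:\|z\|\le D_j,\ \Phi(z)\le\eps_j\},\qquad s_j=\sqrt{\eps_jD_j/\Lambda}.
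\end{gather*}
Note that $\Phi=F(\cdot\,;(d_1,\dots,d_n))$.

\begin{lemma}\label{lem:basic}
The range $d_i$ passes every test for beacon $i$, and the cycle ends in some round $J\ge1$. Whenever the indices are at most $J$,
\begin{gather}
r_i^j\le r_i^{j+1}\le d_i,\qquad\Phi\le F_j,\qquad\hat K_j\subset K_j,\qquad\hat K_j\subset\hat K_{j+1},\qquad K_{j+1}\subset2K_j,\label{eq:nested}\\
\Lambda\max\{E,\gamma^2D_j\}\le\eps_j\le\min\{D_j,\,18\Lambda(E+\gamma^2\bar f)\},\qquad\|a_j\|\ge D_j/4.\label{eq:epsbounds}
\end{gather}
At all times $t$ in round $j$,
\begin{equation}\label{eq:time}
\|p(t)\|\le D_j,\qquad\gamma D_j\le s_j,\qquad Vt\le11s_j .
\end{equation}
\end{lemma}

\begin{pf}
Consider a measurement at $(x,t)$ and put $y=q_i-x$. By \eqref{eq:frozen}, $y$ is within $\gamma d_i+Vt$ of $\|p_i(t)-x\|g_i$. Therefore
\[
\big\|y-\|y\|h_i\big\|\le2(\gamma d_i+Vt)+\gamma\|y\|\le3\gamma d_i+\gamma\|x\|+2Vt .
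\]
So $d_i$ passes. The numbers that pass form a closed set, which shrinks as tests are added. Hence $r_i^j$ is well defined, nondecreasing in $j$, and at most $d_i$. Lemma~\ref{lem:range} gives $\Phi\le F_{j+1}\le F_j$.

The second entry of the minimum in \eqref{eq:level} is nondecreasing in $j$ and at least $\eps_0$. Thus $\eps_j\le\eps_{j+1}\le2\eps_j$. The inclusions in \eqref{eq:nested} follow, the last one because $\Phi(z/2)\le\Phi(z)/2$. Induction, with $\Lambda\gamma^2\le1$, gives $\Lambda\max\{E,\gamma^2D_j\}\le\eps_j\le D_j$.

Since $F_0(z)=\|z\|$, the set $\hat K_0$ is the ball of radius $D_0$, and round $0$ is not final. For $j\ge1$ we have $\|a_j\|\ge\|a_{j-1}\|\ge D_j/4$. From $\Phi(z)\ge\|z\|-2\bar f$ we obtain $D_j\le8\bar f+4\eps_j$. Consequently
\[
\eps_j\le\Lambda(E+\gamma^2D_j+\gamma^2\bar f)\le\Lambda(E+9\gamma^2\bar f)+\eps_j/2 .
\]
This completes \eqref{eq:epsbounds}. It also bounds $D_j$ independently of $j$, so the cycle ends.

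Round $j$ starts within $D_j/3$ of the origin. Its moves therefore have length at most $D_j$ and stay in the ball of radius $D_j$. By \eqref{eq:epsbounds}, both $\sqrt{ED_j}$ and $\gamma D_j$ are at most $s_j$. Finally,
$Vt\le2\sum_{k\le j}(\sqrt{ED_k}+\gamma D_k)\le7\sqrt{ED_j}+4\gamma D_j\le11s_j$.
\end{pf}

With bearing errors, some ranges may never be learned. The next lemma shows that these beacons do little harm.

\begin{lemma}\label{lem:model}
For $1\le j\le J$,
\begin{equation}\label{eq:model}
F_j(z/2)\le\tfrac12\Phi(z)+\tfrac12\eps_j\qquad\text{for all }z\in K_j .
\end{equation}
The cycle ends at a point $x$ with $\Phi(x)\le\eps_J/2-\hat G/6$.
\end{lemma}

\begin{pf}
Inequality \eqref{eq:model} implies $K_j\subset2\hat K_j$. This inclusion also holds for $j=0$, as $\hat K_0$ is the whole ball. For $j<J$ define
\[
U_j=\{i:d_i>2r_i^{j+1}+\eps_0/4\},\qquad b_{ij}=\max_{z\in K_j}\|P_{\hat g_i}z\|,\qquad\eta_j=2000\gamma\sum_{i\in U_j}\omega_ib_{ij}.
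\]
By \eqref{eq:nested}, $U_j\subset U_{j-1}$ and $\eta_j\le2\eta_{j-1}$ for $j\ge1$. We prove by induction on $j=0,\dots,J-1$ that
\begin{gather}
b_{ij}\le2000\gamma r_i^{j+1}\quad\text{and}\quad r_i^{j+1}\ge D_{j+1}\qquad(i\in U_j),\label{eq:far}\\
\eta_j\le\eps_{j+1}/4,\label{eq:eta}
\end{gather}
and that \eqref{eq:model} holds for $j+1$. At step $j$ we may thus use $K_j\subset2\hat K_j$.

\emph{Proof of \eqref{eq:far}.} Let $i\in U_j$ and $r=r_i^{j+1}$. We have $d_i\ge D_j/4$. For $j=0$ this follows from the definition of $U_0$, and for $j\ge1$ from $d_i\ge r_i^j\ge D_j$. Let $m$ be the larger value of $\|P_{\hat g_i}x\|$ at the two stops of round $j$. Both $r$ and $d_i$ pass the tests at these stops. By \eqref{eq:time}, Lemma~\ref{lem:parallax} applies with $\sigma=23s_j$ and gives
\[
m\le36\gamma r+443s_j .
\]
Lemma~\ref{lem:baseline}, applied to $\hat K_j$, gives $m\ge\sqrt{\eps_jD_j}/20=1000s_j>0$. Hence $m\le72\gamma r$, and in particular $\gamma>0$. Since $m\ge1000\gamma D_j$, it follows that $r\ge2D_j$. Lemma~\ref{lem:baseline} and $K_j\subset2\hat K_j$ also give $b_{ij}\le26m\le2000\gamma r$.

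\emph{Proof of \eqref{eq:eta}.} Suppose first that $\eps_{j+1}=2\eps_j$. For $j=0$ we have $\eta_0\le2000\gamma D_0\le\eps_0/2$. For $j\ge1$ we have $\eta_j\le2\eta_{j-1}\le\eps_j/2$. Both give \eqref{eq:eta}. Otherwise $\eps_{j+1}$ is the second entry in \eqref{eq:level}, and \eqref{eq:far} yields
\[
\eta_j\le4\cdot10^6\gamma^2\sum_i\omega_ir_i^{j+1}\le\eps_{j+1}/100 .
\]

\emph{Proof of \eqref{eq:model} for $j+1$.} Let $z\in K_{j+1}$, and apply Lemma~\ref{lem:range} with $r=r_i^{j+1}$ and $r'=d_i$. For $i\notin U_j$, part (a) gives an error of at most $\eps_0/4$. For $i\in U_j$, part (b) applies by \eqref{eq:far}, with error at most $(2b_{ij})^2/(4r)\le2000\gamma b_{ij}$. The weighted sum of the errors is at most $\eps_0/4+\eta_j\le\eps_{j+1}/2$. This closes the induction.

In the final round, $K_J\subset2\hat K_J$ has no point of norm $D_J$. The convex set $\{\Phi\le\eps_J\}$ contains $0$, so it equals $K_J$. Thus $K_J$ contains a minimizer $z^*$ of $\Phi$, and
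\[
\Phi(c_J)\le F_J(c_J)\le F_J(z^*/2)\le(\eps_J-\hat G)/2 .
\]
The end point is the mean of $0$, $a_J$ and $c_J$. Since $\Phi(0)=0$ and $\Phi(a_J)\le\eps_J$, convexity gives the last claim.
\end{pf}

We now pass from the frozen configuration to the moving one. Put $B(t)=\sqrt E+\gamma\sqrt{f_t^*}$.

\begin{lemma}\label{lem:cycle}
If a cycle occupies $[0,T]$, then for all $t\in[0,T]$,
\begin{align}
\sqrt{G(t)}&\le1.04\sqrt{G(0)}+10^5B(0),\label{eq:during}\\
\sqrt{G(T)}&\le0.95\sqrt{G(0)}+10^5B(0),\label{eq:contract}\\
|B(t)-B(0)|&\le0.01\big(B(0)+\gamma\sqrt{G(0)}\big).\label{eq:Bvar}
\end{align}
\end{lemma}

\begin{pf}
Let $x=p(t)$ be a position in round $j$. We first find $y$ with
\begin{equation}\label{eq:chord}
x\pm y\in\hat K_j,\qquad\|y\|\ge D_j/24 .
\end{equation}
A stop of round $k$ has the form $x'=(a_k+z)/3$ with $z\in\hat K_k$. For $y'=a_k/3$, the points $x'+y'=(2a_k+z)/3$ and $x'-y'=z/3$ lie in $\hat K_k$. For $k=j$, \eqref{eq:epsbounds} gives $\|y'\|\ge D_j/12$. The same holds for $k=j-1$, since that round is not final. For the starting point of round $0$, take $y'=a_0$. Now $x=\mu x'+(1-\mu)x''$, where $x',x''$ are the ends of the current move, named so that $\mu\ge1/2$. Then $y=\mu y'$ satisfies \eqref{eq:chord}.

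Write $\eps=\eps_J$. By \eqref{eq:frozen} and \eqref{eq:time},
$\|p_i(t)-q_i\|\le\gamma\|q_i-x\|+12s_j$.
Apply Lemma~\ref{lem:chord} with $\rho=12s_j$ and $\lambda=1/24$. Here
\[
G(x;q)=\hat G+\Phi(x),\quad\Delta\le\eps+\hat G,\quad f(x;q)\le\bar f+\eps,\quad
\frac{\rho}{\sqrt{\lambda\|y\|}}\le288\sqrt{\eps/\Lambda}.
\]
We obtain
\[
\sqrt{G(t)}\le\Big(\tfrac{25}{24}\hat G+\Phi(x)+\tfrac1{24}\eps\Big)^{1/2}+\gamma\sqrt{\bar f}+0.02\sqrt\eps .
\]
Always $\Phi(x)\le\eps$, and at $t=T$ Lemma~\ref{lem:model} gives $\Phi(x)\le\eps/2-\hat G/6$. Hence
\begin{equation}\label{eq:kappa}
\sqrt{G(t)}\le\kappa\sqrt{\hat G}+\gamma\sqrt{\bar f}+1.1\sqrt\eps,
\end{equation}
with $\kappa=1.03>\sqrt{25/24}$ in general and $\kappa=0.94>\sqrt{7/8}$ at $t=T$.

Apply Lemma~\ref{lem:chord} once more, now regarding the frozen configuration as a perturbation of the true one at time $0$. With $x=0$, $\rho=0$ and $\lambda\to0$, it gives $\sqrt{\hat G}\le\sqrt{G(0)}+\gamma\sqrt{\bar f}$. Put
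\[
W=\sqrt E+\gamma\sqrt{\bar f}\le B(0)+\gamma\sqrt{G(0)} .
\]
By \eqref{eq:epsbounds}, $\sqrt\eps\le\sqrt{18\Lambda}\,W\le85000\,W$. So \eqref{eq:kappa} yields $\sqrt{G(t)}\le\kappa\sqrt{G(0)}+10^5W$. Since $10^5\gamma\le0.01$, this proves \eqref{eq:during} and \eqref{eq:contract}.

Finally, $|f_t^*-f_0^*|\le Vt\le11s_J$, and \eqref{eq:epsbounds} gives $\gamma s_J\le\eps/\Lambda\le18W^2$. Therefore
$|B(t)-B(0)|\le\gamma\sqrt{11s_J}\le\sqrt{198\gamma}\,W\le0.01W$.
\end{pf}

For $\gamma>10^{-7}$ we use a sampled form of the gradient law of \cite{Trinh}. With $D=10^4E$, the agent repeatedly measures the bearings at rest and executes the displacement $D\sum_i\omega_ih_i$ in time $\tau(D)$.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:move} hold with $\gamma\le1/100$. Use the probing law if $\gamma\le10^{-7}$, and the sampled gradient law otherwise. For every initial state, every beacon motion satisfying \eqref{eq:beacons} and all measurements satisfying \eqref{eq:sensor}, there is a finite $T_0$ such that
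\[
G(t)\le C\,(E+\gamma^2f_t^*)\qquad\text{for all }t\ge T_0 .
\]
Here $C$ is an absolute constant, and $C=10^{15}$ suffices.
\end{theorem}

\begin{pf}
Let $\gamma\le10^{-7}$, and consider $Y=\sqrt G-10^7B$. Over one cycle, \eqref{eq:contract}, \eqref{eq:Bvar} and $10^7\gamma\le1$ give
\[
Y(T)\le0.96\sqrt{G(0)}-0.98\cdot10^7B(0)\le0.96\,Y(0)-2\cdot10^5\sqrt E .
\]
So after finitely many cycles, every cycle starts with $Y\le0$. In such a cycle, \eqref{eq:during} gives $\sqrt{G(t)}\le1.05\cdot10^7B(0)$, and \eqref{eq:Bvar} gives $B(t)\ge0.98B(0)$. Hence $G(t)\le3\cdot10^{14}(E+\gamma^2f_t^*)$. Each cycle has a finite duration of at least $\tau(D_0)>0$, so these cycles cover a half-line.

Now let $10^{-7}<\gamma\le1/100$, and consider $Z=f_t(p)-11f_t^*$. During one move, each beacon travels at most $V\tau(D)\le0.02D$. Beacon motion thus changes $Z$ by at most $0.24D$, and the agent's motion changes it by at most $D$.

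Suppose $Z\ge10D$ at the start $t$ of a move, and let $p^*$ minimize $f_t$. Then $\|p^*-p\|\ge f_t(p)-f_t^*\ge10(f_t^*+D)$. Let $e$ be the unit vector from $p$ to $p^*$. Let $w(x)$ be the weighted sum of the bearings from $x$ at time $t$, so that $-w(x)$ is a subgradient of $f_t$ at $x$. For $\|x-p\|\le D$, \eqref{eq:unit} gives
\[
\|w(x)-e\|\le2(f_t^*+D)/\|p^*-p\|\le0.2 .
\]
The measured sum $\hat w=\sum_i\omega_ih_i$ is therefore within $0.21$ of $e$. At $x=p+D\hat w$, convexity gives $f_t(x)-f_t(p)\le-D\,w(x)^\top\hat w\le-D/2$. So this move lowers $Z$ by at least $D/4$. Eventually $Z\le11.24D$ at the start of every move, and $Z\le13D$ at all times. Then $G\le10f_t^*+13D\le10^{15}(E+\gamma^2f_t^*)$.
\end{pf}

Neither law needs a bound on the initial distance or on the spread of the beacons. The recursion for $Y$ shows that the transient of the probing law takes $O(\log(2+G_0/E))$ cycles, where $G_0$ is the excess cost when the first cycle begins.

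\begin{corollary}\label{cor:models}
Let $\theta\le1/100$ and $S\ge100V$, and let the agent know its own state except for its position. Each of the following agents can achieve the stated bound at all sufficiently large times. The constants implied by $\lesssim$ are absolute, except that in (c) they depend on $k$.
\begin{itemize}
\item[(a)] The double integrator \eqref{eq:double}: $G(t)\lesssim V^2/A+(\theta^2+V^2/S^2)f_t^*$.
\item[(b)] A planar unicycle that can turn on the spot, with limits $S$, $A$ and $\Omega$ on its speed, linear acceleration and turning rate: $G(t)\lesssim V^2/A+V/\Omega+(\theta^2+V^2/S^2)f_t^*$.
\item[(c)] The chain $p^{(k)}=u$, $k\ge2$, constrained only by $\|u\|\le A$: $G(t)\lesssim(V^k/A)^{1/(k-1)}+\theta^2f_t^*$.
\end{itemize}
\end{corollary}

\begin{pf}
Each agent can stop in finite time, so only the travel times need checking. Part (a) follows from \eqref{eq:Egamma}. In (b), turning adds at most $\pi/\Omega$ to each move, and we may take $E=16V^2/A+2\pi V/\Omega$ with the same $\gamma$. In (c), rescaling one smooth monotone rest-to-rest profile gives a travel time of at most $(C_kD/A)^{1/k}$. Take $\gamma=\theta$ and $E=(C_kV^k/A)^{1/(k-1)}$. Then $V(C_kD/A)^{1/k}=E(D/E)^{1/k}\le\sqrt{ED}$ for $D\ge E$.
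\end{pf}

\section{Double-Integrator Agent: Fundamental Limits}\label{sec:lower}

\subsection{The Optimal Accuracy}

A \emph{controller} is a deterministic causal rule for \eqref{eq:double} with well-defined closed-loop trajectories. It may use the weights, the parameters of the problem, and the whole history of its velocity and of the measured bearings. For $L>0$, define
\[
\mathcal G=\inf_{\text{controllers}}\ \sup\ \limsup_{t\to\infty}G(t).
\]
The supremum is over $n$, the weights, the initial state, the measurements satisfying \eqref{eq:sensor}, and the beacon motions satisfying \eqref{eq:beacons} with $f_t^*\le L$ for all $t$.

\begin{theorem}\label{thm:minimax}
Let $d\ge2$, $V,A,L>0$, $0\le\theta\le1/100$ and $100V\le S\le\infty$. With the constant $C$ of Theorem~\ref{thm:upper},
\[
\frac1{400}\Big(\frac{V^2}{A}+\Big(\theta^2+\frac{V^2}{S^2}\Big)L\Big)\le\mathcal G\le4C\Big(\frac{V^2}{A}+\Big(\theta^2+\frac{V^2}{S^2}\Big)L\Big).
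\]
\end{theorem}

\begin{pf}
The upper bound is Theorem~\ref{thm:upper} with \eqref{eq:Egamma}. For the lower bound, it suffices to show that $\mathcal G$ is at least each of $V^2/(4A)$, $\theta^2L/130$ and $V^2L/(80S^2)$.

\emph{Acceleration.} Let one beacon move along a line at speed $V$, reversing direction at intervals of $T=V/A$. Then $f_t^*=0$ and $G=\|p-p_1\|$. At a reversal time $t$, the second difference with step $T$ has norm $2VT$ for the beacon and at most $AT^2$ for the agent. Hence
\[
G(t-T)+2G(t)+G(t+T)\ge2VT-AT^2=V^2/A .
\]

\emph{Bearing errors.} Let $\theta>0$. We use an indistinguishability argument of the kind found in \cite{Klein}. Place four equally weighted beacons at $o(t)\pm Le_1$ and $o(t)\pm Le_2$. By the triangle inequality, the mean distance from $o+\delta$ to the $k$-th pair is at least $\sqrt{L^2+\|P_{e_k}\delta\|^2}$. So $f_t^*=L$. For $k=1$ or $k=2$ we have $\|P_{e_k}\delta\|^2\ge\|\delta\|^2/2$. It follows that
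\begin{equation}\label{eq:noise}
\|p-o\|\ge\theta L/4\quad\Longrightarrow\quad G\ge\tfrac L2\big(\sqrt{1+\theta^2/32}-1\big)\ge\theta^2L/130 .
\end{equation}

We build the motion in stages, each beginning with $o=0$. Consider the trajectory that the controller would produce during the next $\theta L/(4V)$ time units if $o$ stayed at $0$ and the bearings were exact. If this trajectory comes within $L/2$ of a beacon, let that scenario take place. Then \eqref{eq:noise} applies at some time in the stage.

Otherwise, move $o$ at speed $V$ to one of the points $\pm(\theta L/4)e_1$, chosen at distance at least $\theta L/4$ from the end of that trajectory. Keep reporting the bearings of the unmoved beacons. The agent then follows the same trajectory, and by \eqref{eq:unit} the errors are at most $2(\theta L/4)/(L/2)=\theta$. Thus \eqref{eq:noise} applies at the end. Return $o$ to $0$ with exact bearings, and start the next stage.

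\emph{Speed.} Let $S<\infty$, $\ell=L/2$ and $H=\ell V/S\le\ell$. Place four equally weighted beacons at $\ell e_1\pm\alpha e_2$ and $-\ell e_1\pm(H-\alpha)e_2$, where $\alpha$ sweeps $[0,H]$ back and forth at speed $V$. The cost is least where the diagonals meet, so
\[
f_t^*=\sqrt{\ell^2+H^2/4}\le\ell+H^2/(8\ell)\le L .
\]
When $\alpha=0$, the minimizer is $\ell e_1$. By symmetry and convexity, every $x$ with $e_1^\top x\le\ell/2$ then satisfies
\[
f_t(x)\ge f_t(\ell e_1/2)=\tfrac\ell4+\tfrac12\sqrt{9\ell^2/4+H^2}\ge\ell+0.15H^2/\ell .
\]
Hence $G<H^2/(40\ell)$ requires $e_1^\top p>\ell/2$ when $\alpha=0$. Likewise it requires $e_1^\top p<-\ell/2$ when $\alpha=H$. In one sweep the agent travels at most $SH/V=\ell$, so it cannot meet both requirements. Therefore $G\ge H^2/(40\ell)=V^2L/(80S^2)$ at some time in every sweep.
\end{pf}

\begin{remark}\rm
The term $V^2/A$ does not depend on abrupt beacon maneuvers. Take three equally weighted beacons at $\pm\ell\sin(Vt/\ell)e_1$ and $2\ell e_1$, with $\ell\ge V^2/A$. Their accelerations are at most $V^2/\ell$, which tends to zero as $\ell$ grows. The minimizer is $\xi(t)e_1$ with $\xi=\ell|\sin(Vt/\ell)|$, and $G\ge|e_1^\top p-\xi|/3$. At a zero of $\xi$, its second difference with step $V/A$ is at least $1.6V^2/A$. The argument above gives $\limsup G\ge V^2/(20A)$, even for an agent that knows the whole motion in advance.
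\end{remark}

\subsection{Negative Weights}\label{sec:negative}

For $\theta=0$ and $S=\infty$, Theorem~\ref{thm:minimax} gives an excess cost that is independent of $L$ and tends to zero with $V^2/A$. The attraction--repulsion problem proposed in \cite{LePhan} admits no such guarantee for independently moving beacons.

\begin{theorem}\label{thm:negative}
Let $0<\mu\le1/2$. Fix two beacons of weight $1/2$ at $\pm Le_1$. Let a beacon of weight $-\mu$ sweep the segment between them back and forth at any constant positive speed. Then every continuous agent trajectory satisfies $\limsup_{t\to\infty}G(t)\ge\mu L/2$.
\end{theorem}

\begin{pf}
Let the third beacon be at $\xi(t)e_1$. Evaluating the cost at the fixed beacon farther from it gives $f_t^*\le L-\mu L$. Consider a sweep from $\xi=-L$ to $\xi=L$. If $e_1^\top p\le-L$ at its start, then at that time
\[
f_t(p)=(\tfrac12-\mu)\|p+Le_1\|+\tfrac12\|p-Le_1\|\ge L .
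\]
The same bound holds at the end of the sweep if $e_1^\top p\ge L$ then. In the remaining case, continuity gives a time with $e_1^\top p=\xi$. With $y=\|P_{e_1}p\|$, at that time
\[
f_t(p)\ge\sqrt{L^2+y^2}-\mu y\ge L\sqrt{1-\mu^2}\ge L-\mu L/2 .
\]
In all cases, $G\ge\mu L/2$ at some time in the sweep.
\end{pf}

\section{Conclusion}\label{sec:conclusion}

For positive weights of sum one, $\theta\le1/100$ and $S\ge100V$, we determined the best worst-case excess cost of bearing-only Fermat--Weber tracking by a double integrator, up to an absolute constant. It is $V^2/A+(\theta^2+V^2/S^2)L$, with no assumption on the shape of the configuration or on coordination among the beacons. The same control law serves unicycles that turn on the spot and higher-order chains, while one negative weight rules out a bound of this form. The law relies on exact knowledge of the agent's own displacements and does not keep the agent away from the beacons. It remains open whether a simple continuous feedback can attain the same order with a moderate constant, and whether the velocity measurement can be dropped.

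\end{document}
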